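# Feedback Optimization of Linear Multi-agent Systems Without a Connected Control Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed feedback optimization steers a networked plant to the steady state that minimizes a sum of private costs, and it normally presupposes a connected communication graph. We determine when this graph can be dispensed with and what its absence costs. The plant is linear, stable and known, with an unknown constant disturbance and white Gaussian measurement noise. The costs are smooth, may depend on all inputs and outputs, and have a strongly convex sum. With local measurements, exact regulation for all such costs is possible if and only if the communication links and the input-output couplings together form a strongly connected graph. The expected cumulative squared input error can then be kept to $O(\log T)$ over $T$ steps. When all agents measure the whole output and the disturbance can imitate constant inputs, we find the sharp constant. For a disconnected communication graph and unit noise, the minimax excess error over centralized control is asymptotically $m\sum_S\|G_S\|_\infty^{-2}\log T$. Here $m$ is the total number of inputs and $G_S(z)$ is the transfer function from the inputs of connected component $S$ to the output.

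**Keywords:** feedback optimization, distributed control, implicit communication, fundamental limits

## 1 Introduction

Feedback optimization uses measurements in place of disturbance models to drive a plant to an optimal steady state [2]. Mehrnoosh and Bianchin [1] introduced a multi-agent version in which each controller has a private cost and exchanges messages over a *control graph*. Assuming that this graph is connected and that all agents measure the global output, they obtain convergence to a neighborhood of the optimizer. They leave exact convergence and local output feedback open. Their architecture also raises a more basic question. The controllers already see the effects of one another's inputs through the plant. Is the control graph needed, and how much is it worth?

On connected graphs, exact methods are known for static problems [3], and distributed feedback controllers exist for aggregative [4] and model-free [5] settings. Without communication, the controller of Wang et al. [6] reaches a Nash equilibrium that is generally suboptimal, and a broad class of local voltage controllers provably fails [7].

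Signaling through a plant is a classical idea [8], [9]. The closest work is by Chen and Gündüz [10], where a leader conveys a Gaussian target to a follower, both observe the state, and the signaling power is optimized within a linear scheme. For finite games, welfare can be maximized under connectivity conditions on interaction and communication [11], [12], and with logarithmic regret when one-bit broadcasts are available [13]. Over explicit links, the bit complexity of convex optimization was studied in [14]. In our problem every agent holds a private function, nobody knows the target, and each signal is itself a control error.

We make three contributions, for known stable linear plants with Gaussian measurement noise and smooth costs with a strongly convex sum. First, for global outputs, we construct a controller that converges exactly on a disconnected control graph, including the empty one, provided that each component affects the output. Its cumulative error exceeds the centralized one asymptotically by at most $(\Gamma+\varepsilon)\log T$, for an explicit constant $\Gamma$. Second, when the disturbance can imitate constant inputs, we prove that no controller improves on $\Gamma$ in the worst case. The leading-order value of a control graph thus depends only on its components, and not on its spectral gap. Third, for local outputs, we give a necessary and sufficient condition for exact regulation and attain error $O(\log T)$ whenever it holds.

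Several ingredients are borrowed. Logarithmic regulation costs go back to Lai and Robbins [15], and the energy price of information to the theory of capacity per unit cost [16]. The first controller combines linear feedback coding [17] with the transmission of gradient differences [18]. The lower bound adapts the index problem of asymmetric communication complexity [19]. The local-output controller uses a variant of Sahai's repeated pulse-position code [20].

Section 2 states the problem. Section 3 contains the controllers, theorems and proofs. Section 4 works out an example, and Section 5 concludes.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or sequence and for the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The $a$-th scalar entry of $u$ is $[u]_a$. For a random vector, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. Logarithms are natural, and $c$ is a positive constant that may change between occurrences.

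**Problem Setting.** We consider the plant of [1], with measurement noise added:

$$x^{k+1}=Ax^k+Bu^k+Ew,\qquad y^k=Cx^k+Du^k+v^k. \tag{1}$$

Agent $i\in\{1,\dots,N\}$ applies the block $u_i$ of $u\in\mathbb R^m$. The constant disturbance $w$ and the initial state $x^0$ are unknown. The $v^k\sim\mathcal N(0,I_p)$ are independent.

**Assumption 1.** *The matrix $A$ is Schur stable.* □

Let $G(z)=C(zI-A)^{-1}B+D$, $G=G(1)$, $H=C(I-A)^{-1}E$ and $d=Hw$. Let $P$ be the orthogonal projector onto $\mathcal D=\operatorname{range}H$. If $\mathbf G$ denotes the zero-state response operator of $G(z)$, then

$$y=\mathbf Gu+d+\tau+v,\qquad \tau^k=CA^k\big(x^0-(I-A)^{-1}Ew\big). \tag{2}$$

Only agent $i$ knows the cost $\Phi_i$. The agents seek the solution $u^*=u^*(d)$ of

$$\min_{u\in\mathbb R^m} f(u,d):=\sum_{i=1}^N f_i(u,d),\qquad f_i(u,d):=\Phi_i(u,Gu+d). \tag{3}$$

**Assumption 2.** *Each $f_i$ is twice continuously differentiable. For known constants $0<\mu<L$, we have $\sum_i\sup\|\nabla^2f_i\|<L$ and $\inf\lambda_{\min}(\nabla^2_{uu}f)>\mu$.* □

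An *instance* is a tuple $(\Phi_1,\dots,\Phi_N,w,x^0)$ satisfying Assumption 2.

Each agent measures a given subset of the entries of $y$, and every entry is measured by some agent. The output is *global* if everyone measures all of it. The control graph $\mathcal G_u$ is undirected and arbitrary. The letter $S$ denotes one of its connected components, and $u_S$, $G_S(z)$ and $f_S$ denote the corresponding inputs, columns of $G(z)$ and sum of costs.

A *controller* chooses $u_i^k$ as a measurable function of $k$, a shared random seed, and the costs and past measurements in the component of $i$. It may be designed from the plant matrices, the architecture, $\mu$ and $L$. Our lower bounds cover this whole class. The controllers we construct are deterministic and only pass finite-dimensional vectors between neighbors, one hop per step.

We measure performance by

$$J_T=\sum_{k<T}\|u^k-u^*\|^2,\qquad R=\limsup_{T\to\infty}\frac{\mathbb EJ_T}{\log T}. \tag{4}$$

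The cumulative suboptimality in (3) lies between $\mu J_T/2$ and $LJ_T/2$. If $u^k\to u^*$, then $x^k$ converges to the optimal steady state.

The map $u^*(\cdot)$ is continuously differentiable, and its Jacobian $\Lambda$ satisfies $\|\Lambda\|\le L/\mu$. Two constants govern our results:

$$R_0=\|\Lambda(d)P\|_F^2,\qquad \Gamma=\sum_S\frac{m}{\gamma_S^2},\quad\text{where }\gamma_S=\|G_S\|_\infty=\max_{|z|=1}\|G_S(z)\|. \tag{5}$$

The next assumption is used only for the logarithmic lower bound. It holds, for example, when $E=B$ or when $H$ has full row rank.

**Assumption 3.** *The disturbance can imitate any constant input: $\operatorname{range}G\subseteq\mathcal D$.* □

## 3 Methodology and Analysis

A centralized controller can compute $\hat d^k=k^{-1}P\sum_{i<k}(y-\mathbf Gu)^i$ and apply $u^*(\hat d^k)$. By (2), $\sqrt k(\hat d^k-d)$ is Gaussian with covariance $P$ and mean $O(k^{-1/2})$. Since $u^*(\cdot)$ is Lipschitz and differentiable, dominated convergence gives

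$$k\,\mathbb E\|u^*(\hat d^k)-u^*\|^2\to R_0. \tag{6}$$

This controller therefore has $R=R_0$. Step 5 in the proof of Theorem 2 shows that, for fixed costs, no controller does better except on a null set of disturbances. Thus $R_0$ is the centralized benchmark.

### 3.1 A controller for global outputs

The components will communicate by adding small pulses to their inputs.

**Lemma 1 (Pulses).** *For every $\gamma<\gamma_S$ there is a finitely supported input sequence $\phi_S$ with $\|\phi_S\|=1$ whose response $\chi_S=\mathbf G_S\phi_S$ is finitely supported and has norm $\tilde\gamma_S>\gamma$. Both sequences sum to zero.*

*Proof.* Let $q(z)=(1-z^{-1})\det(I-z^{-1}A)$. Both $q(z)$ and $q(z)G_S(z)$ are polynomials in $z^{-1}$ that vanish at $z=1$. Choose $\omega\in(0,\pi)$ and a complex unit vector $b$ with $\|G_S(e^{\mathrm i\omega})b\|>\gamma$. Let $\phi$ be the result of filtering $(\operatorname{Re}\,be^{\mathrm i\omega k})_{0\le k<\ell}$ by $q$. Then

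$$\|\phi\|^2=\tfrac\ell2|q(e^{\mathrm i\omega})|^2+O(1),\qquad \|\mathbf G_S\phi\|^2=\tfrac\ell2|q(e^{\mathrm i\omega})|^2\|G_S(e^{\mathrm i\omega})b\|^2+O(1).$$

Since $q(e^{\mathrm i\omega})\ne0$, it suffices to take $\ell$ large and normalize. □

Fix a stepsize $0<\alpha\le\mu/L$, and let $\lambda=1/(1-\alpha)$ and $t_j=\lceil t_0\lambda^j\rceil$. Epoch $j\ge1$ is the interval $[t_j,t_{j+1})$, and the input is zero before $t_1$. During epoch $j$ the agents apply a common nominal input $\bar u_j$, plus pulses. Write $\bar u$ for the piecewise constant nominal signal.

To *transmit* a number $a$ in epoch $j$, component $S$ adds $(a/j)\phi_S$ to its input in each of $j^2$ reserved windows. Each window is long enough to contain $\phi_S$ and $\chi_S$, and no two windows overlap. The added signal has energy $a^2$ and peak at most $|a|/j$.

Every agent correlates $y-\mathbf G\bar u$ with $\chi_S/(j\tilde\gamma_S^2)$ on these windows. The constant $d$ cancels, and all agents obtain the same number

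$$a+\xi/\tilde\gamma_S. \tag{7}$$

The variables $\xi$ of different transmissions are independent Gaussians of unit variance. Their means come from $\tau$ and tend to zero as $j\to\infty$. Pulse responses sum to zero, so every agent can also compute $\hat d_j:=\hat d^{t_j}$ from $y-\mathbf G\bar u$.

Let $M_S=[U_S\ \ V_S]$ be the Jacobian of $\nabla_uf_S$ with respect to $(u,d)$. All agents keep identical copies of $\bar u_j$, of gradient offsets $g_{S,j}$, and of estimates $\hat M_{S,j}$ of $M_S$. Initially $\bar u_1=0$ and $g_{S,1}=0$. Epoch $j$ has three steps.

**(i) Gradients.** Each component uses its internal links to compute

$$e_{S,j}=\nabla_uf_S(\bar u_j,\hat d_j)-g_{S,j},$$

and transmits the $m$ entries of $\sqrt{t_j}\,e_{S,j}$. Everyone obtains $\hat e_{S,j}=e_{S,j}+\nu_{S,j}$, where $\nu_{S,j}=\xi_{S,j}/(\tilde\gamma_S\sqrt{t_j})$.

**(ii) Curvature.** This step is performed only when $j=\ell^3$ for an integer $\ell$. For each entry $b$ of $M_S(\bar u_j,\hat d_j)$, set $b_0=0$. For $r=0,\dots,\ell-1$, component $S$ transmits $2^r(b-b_r)$, and everyone forms $b_{r+1}$ by adding $2^{-r}$ times the received number to $b_r$. By (7),

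$$b_{r+1}-b=2^{-r}\xi/\tilde\gamma_S. \tag{8}$$

The final estimates are projected, in Frobenius norm, onto the convex set where $\sum_S\|M_S\|\le L$ and $\sum_SU_S$ is symmetric and $\succeq\mu I$. This set contains the true values. The result defines $\hat M_{S,j}$ and is kept until the next cube.

**(iii) Update.** With $[\hat U_j\ \ \hat V_j]=\sum_S\hat M_{S,j}$, everyone sets

$$\bar u_{j+1}=\bar u_j-\hat U_j^{-1}\Big(\alpha\sum_S\hat e_{S,j}+\hat V_j(\hat d_{j+1}-\hat d_j)\Big), \tag{9}$$

$$g_{S,j+1}=g_{S,j}+\alpha\hat e_{S,j}+\hat M_{S,j}\delta_j,\qquad \delta_j=\operatorname{col}(\bar u_{j+1}-\bar u_j,\ \hat d_{j+1}-\hat d_j). \tag{10}$$

These steps take $O(j^{7/3})$ sampling periods, so they fit in every epoch when $t_0$ is large.

**Theorem 1 (Exact convergence and error bound).** *Let Assumptions 1–2 hold, let the output be global, and let $\gamma_S>0$ for every component. For every $\varepsilon>0$, the pulses and the parameters $\alpha,t_0$ can be chosen so that, on every instance, $u^k\to u^*$ almost surely and*

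$$R\le R_0+\Gamma+\varepsilon.$$

*Proof.* 1) *Convergence of the nominal input.* Equations (9)–(10) preserve $\sum_Sg_{S,j}=0$. Hence

$$\sum_Se_{S,j}=\nabla_uf(\bar u_j,\hat d_j). \tag{11}$$

So (9) is the step $u\mapsto u-\alpha\hat U_j^{-1}\nabla_uf(u,d)$ plus a perturbation that is $O(t_j^{-1/2})$ in every $L^q$.

Let $W(u)=\sqrt{f(u,d)-f(u^*,d)}$. Since $\mu I\preceq\hat U_j\preceq LI$ and $\alpha\le\mu/L$, the unperturbed step decreases $W^2$ by at least

$$\frac{\alpha}{2L}\|\nabla_uf\|^2\ge\frac{\alpha\mu}{L}W^2.$$

Moreover, $W$ is Lipschitz because $\|\nabla_uf\|^2\le2LW^2$. Therefore

$$\|W(\bar u_{j+1})\|_q\le\sqrt{1-\alpha\mu/L}\;\|W(\bar u_j)\|_q+O(t_j^{-1/2}).$$

It follows that, for some $\varrho<1$ independent of $q$,

$$\|\bar u_j-u^*\|_q+\|\hat d_j-d\|_q=O(\varrho^j)\quad\text{for every }q\ge1. \tag{12}$$

In particular, $\bar u_j\to u^*$ almost surely.

2) *Size of the transmitted residuals.* Let $\bar M_{S,j}$ be the average of $M_S$ on the segment from $(\bar u_j,\hat d_j)$ to $(\bar u_{j+1},\hat d_{j+1})$. By (10),

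$$e_{S,j+1}=(1-\alpha)e_{S,j}-\alpha\nu_{S,j}+(\bar M_{S,j}-\hat M_{S,j})\delta_j. \tag{13}$$

Fix $\kappa>0$, and let $j'=\ell^3\ge j/8$ be the latest curvature epoch. The Jacobians are continuous at $(u^*,d)$. So $\max_S\|\bar M_{S,j}-\hat M_{S,j}\|>\kappa$ requires one of two events:

- one of the points $(\bar u_i,\hat d_i)$, $i\in\{j',j,j+1\}$, is at least a fixed distance from $(u^*,d)$;
- one of the final noise variables in (8) exceeds $c2^\ell$ in magnitude.

By (12) with large $q$, and by the Gaussian tail bound, both probabilities decay faster than any exponential in $j$.

Let $e_j$ stack the $e_{S,j}$. We have $\|\delta_j\|_4=O(1)$ by (12), and $\|\delta_j\|_2\le c(\|e_j\|_2+t_j^{-1/2})$ by (9). Using Cauchy–Schwarz on the exceptional events, the last term of (13) has $L^2$ norm at most

$$c\kappa\big(\|e_j\|_2+t_j^{-1/2}\big)+o(t_j^{-1/2}),$$

with $c$ independent of $\kappa$.

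Let $e^\circ_{S,j}$ solve (13) from zero, with the last term removed and the noise centered. These processes are independent across $S$. The numbers $s_j=t_j\mathbb E\|e^\circ_{S,j}\|^2$ satisfy

$$s_{j+1}=\frac{t_{j+1}}{t_j}\Big((1-\alpha)^2s_j+\frac{\alpha^2m}{\tilde\gamma_S^2}\Big),$$

so $s_j\to(\lambda-1)m/\tilde\gamma_S^2$. The discrepancy $r_j=\sqrt{t_j}\,\|e_j-e_j^\circ\|_2$ satisfies

$$r_{j+1}\le\big(\sqrt{1-\alpha}+c\kappa+o(1)\big)r_j+c\kappa+o(1).$$

Since $\kappa$ is arbitrary, $r_j\to0$. With $\tilde\Gamma=\sum_Sm/\tilde\gamma_S^2$, we conclude that

$$t_j\,\mathbb E\|e_j\|^2\to(\lambda-1)\tilde\Gamma,\qquad t_j\,\mathbb E\Big\|\sum_Se_{S,j}\Big\|^2\to(\lambda-1)\tilde\Gamma. \tag{14}$$

3) *Summing the errors.* Pulses are disjoint and sum to zero. Epoch $j$ therefore contributes exactly

$$(t_{j+1}-t_j)\|\bar u_j-u^*\|^2+t_j\|e_j\|^2$$

to the cumulative error, plus the energy of step (ii). By (8), that energy has mean $O(\ell)$ in epoch $\ell^3$, for a total of $O((\log T)^{2/3})$.

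Strong convexity and (11) give $\|\bar u_j-u^*(\hat d_j)\|\le\|\sum_Se_{S,j}\|/\mu$. There are $\log T/\log\lambda+O(1)$ epochs before time $T$, so (6) and (14) yield

$$R\le\frac{\lambda-1}{\log\lambda}\left[\Big(\sqrt{R_0}+\mu^{-1}\sqrt{(\lambda-1)\tilde\Gamma}\Big)^2+\tilde\Gamma\right].$$

Since $R_0\le pL^2/\mu^2$, the right side tends to $R_0+\Gamma$ uniformly over instances as $\alpha\to0$ and $\tilde\gamma_S\to\gamma_S$.

Finally, the squared peaks of all transmissions have total expectation $\sum_jO(j^{1/3})/j^2<\infty$. The pulses thus vanish almost surely, and $u^k\to u^*$. □

The offsets cancel in (11), so they do not affect the descent direction. Their role is to keep the transmitted numbers small, even though the individual gradients do not vanish at $u^*$.

### 3.2 A lower bound for all controllers

Theorem 1 charges each component for $m$ numbers, although the agents outside it apply fewer than $m$ inputs. This cannot be avoided. The component's own optimal input depends on the others' gradients at $u^*$, and the others cannot supply those gradients cheaply until they know where $u^*$ is.

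Call two instances *$\delta$-close* if they have the same $x^0$, their disturbances differ by at most $\delta$, and their costs differ by functions of $u$ whose gradients and Hessians are bounded by $\delta$.

**Theorem 2 (Unavoidable error).** *Let Assumptions 1–3 hold, let $\mathcal G_u$ be disconnected, and let all $\gamma_S>0$. For every sensing pattern, controller, instance and $\delta>0$, there is a $\delta$-close instance on which*

$$\liminf_{T\to\infty}\frac{J_T}{\log T}\ge\Gamma\quad\text{almost surely},\qquad\text{and}\qquad R\ge\max\{R_0,\Gamma\}.$$

We use a standard change of measure.

**Lemma 2.** *Let $\mathbb P,\mathbb Q$ be laws of $(\omega,Z^0,\dots,Z^{T-1})$ with the same marginal for $\omega$. Suppose that, given $\omega$ and the past, $Z^k$ is Gaussian under both laws, with the same covariance $\Sigma\succ0$ and with means differing by $\Sigma^{1/2}h^k$. If $\sum_k\|h^k\|^2\le b$ on an event $\mathcal A$, where $b>0$, then for every $s>0$,*

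$$\mathbb P(\mathcal A)\le e^{b/2+s}\,\mathbb Q(\mathcal A)+e^{-s^2/(2b)}.$$

*Proof.* We have $\log(d\mathbb P/d\mathbb Q)=Y+\frac12\sum_k\|h^k\|^2$, where $Y=\sum_k\langle h^k,\epsilon^k\rangle$ and the $\epsilon^k$ are the standardized innovations under $\mathbb P$. The variable $\exp(\theta Y-\frac{\theta^2}2\sum_k\|h^k\|^2)$ has mean one. Taking $\theta=s/b$ gives $\mathbb P(\mathcal A,\,Y>s)\le e^{-s^2/(2b)}$. On the rest of $\mathcal A$, the likelihood ratio is at most $e^{b/2+s}$. □

*Proof of Theorem 2.* 1) *A random instance.* Let $w_0$ be the given disturbance. Draw $d$ uniformly from a small ball of $\mathcal D$ around $Hw_0$, and set $w=w_0+H^+(d-Hw_0)$, where $H^+$ is the pseudoinverse. In each component $S$, add to one agent's cost the function

$$\theta_S^Tu+\sum_{n\ge n_0}\sum_{a=1}^m\psi_{S,n,a}([u]_a).$$

Here $\theta_S$ is uniform in a small ball around zero, $\psi_{S,n,a}(0)=0$, and

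$$\psi'_{S,n,a}(s)=\Delta_n\sum_{\ell\in\mathbb Z}X_{S,n,a,\ell}\,\varphi_n(s/\rho_n-\ell),\qquad \Delta_n=n^42^{-n/2},\quad\rho_n=n^82^{-n/2}.$$

The coefficients $X_{S,n,a,\ell}$ are uniform on $[0,1]$, and all draws are independent. The smooth function $\varphi_n:\mathbb R\to[0,1]$ vanishes outside $(0,1)$, equals one on $[n^{-2},1-n^{-2}]$, and satisfies $|\varphi_n'|\le2n^2$.

The bounds $|\psi'_{S,n,a}|\le\Delta_n$ and $|\psi''_{S,n,a}|\le2n^{-2}$ are summable. For small balls and large $n_0$, every draw therefore satisfies Assumption 2 and is $\delta$-close to the given instance.

Fix a component $S$ and $\eta\in(0,1/5)$. For large $n$, write $T=2^n$, $\Delta=\Delta_n$ and $\rho=\rho_n$. Define

$$\mathcal E=\Big\{J_T\le n^2,\quad\sum_{k<T}\|u_S^k-u_S^*\|^2\le(1-5\eta)\frac{m\log T}{\gamma_S^2}\Big\}.$$

We will prove that, over the instance, the seed and the noise,

$$\mathbb P(\mathcal E)=O(n^{-2}). \tag{15}$$

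Choose another component $S'$. Condition on the seed and on all parameters except

$$\vartheta=(\theta_S,d)\qquad\text{and}\qquad X=(X_{a,\ell}):=(X_{S',n,a,\ell})_{a,\ell}.$$

All constants below are uniform in the conditioned values.

Let $f^\circ$ be $f$ with the $m$ functions $\psi_{S',n,a}$ removed, and let $u^\circ=u^\circ(\vartheta)$ be its minimizer. Then

$$[\nabla_uf^\circ(u^*,d)]_a=-\psi'_{S',n,a}([u^*]_a),\qquad\|u^*-u^\circ\|\le\sqrt m\,\Delta/\mu. \tag{16}$$

Given $(X,d)$, the optimality condition expresses $\theta_S$ as an $L$-Lipschitz function of $u^*$. So $u^*$ has a bounded conditional density, supported in a fixed bounded set. The same holds for $u^\circ$.

2) *Separating the two sides.* Write $v=v'+v''$, with independent white Gaussian parts of covariances $(1-\eta)I$ and $\eta I$. Let $\zeta$ be a further independent standard white Gaussian noise. With $S^c$ the set of agents outside $S$, let $Z$ collect the first $T$ samples of

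$$y'=\mathbf G_Su_S+d+\tau+v',\qquad y''=\mathbf G_{S^c}u_{S^c}+v'',\qquad\tilde u=u_{S^c}+\zeta.$$

Since $y=y'+y''$, the input $u_S^k$ is a function of $\vartheta$ and the past of $Z$. Likewise, $u_{S^c}^k$ is a function of $X$ and the past of $Z$. The conditional density of $Z$ thus factors as $p'(Z,\vartheta)\,p''(Z,X)$. Consequently, the law $\pi_Z$ of $\vartheta$ given $(X,Z)$ does not depend on $X$.

Let $\ell_a=\lfloor[u^\circ]_a/\rho\rfloor$ index the cell of length $\rho$ that contains $[u^\circ]_a$. Call the cell $(a,\ell)$ *heavy* if $\pi_Z(\ell_a=\ell)>T^{-\eta}$, and *light* otherwise.

3) *On $\mathcal E$, the true cells are rarely all heavy.* Let $\mathcal H$ be the event that every $(a,\ell_a)$ is heavy. Each coordinate has at most $T^\eta$ heavy cells. By (16), on $\mathcal H$ the point $u^*$ lies in a set $\mathcal L(Z)$, determined by $Z$, of volume at most $(3\rho T^\eta)^m$.

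Put $d'=d+G_S(1)u_S^*$. By Assumption 3, $(u^*,d)\mapsto(u^*,d')$ is a volume-preserving shear of $\mathbb R^m\times\mathcal D$. So, given $X$, the pair $(u^*,d')$ has a bounded density with bounded support.

Define $\mathbb Q$ by replacing the conditional mean of every sample of $y'$ with $d'$. Under $\mathbb Q$, the data $Z$ are independent of $u^*$ given $(X,d')$. Integrating first over $u^*$ gives

$$\mathbb Q(\mathcal H)\le c(\rho T^\eta)^m=c\,n^{8m}T^{-m/2+\eta m}.$$

The means under $\mathbb P$ and $\mathbb Q$ differ by $\mathbf G_S(u_S-u_S^*)$ plus a transient of bounded norm. On $\mathcal E$ and for large $n$, it follows that

$$\sum_k\|h^k\|^2\le\frac{\big(\sqrt{(1-5\eta)m\log T}+c\big)^2}{1-\eta}\le(1-4\eta)m\log T.$$

Lemma 2 with $s=\frac12\eta m\log T$ now gives

$$\mathbb P(\mathcal E\cap\mathcal H)\le c\,n^{8m}T^{-\eta m/2}+T^{-\eta^2m/8}. \tag{17}$$

4) *On $\mathcal E$, a true cell is rarely light.* Let $\hat u$ be the time average of the vector with blocks $u_S^k$ and $\tilde u^k$. Set $\hat X_a=-[\nabla_uf^\circ(\hat u,d)]_a/\Delta$, which is a function of $(\vartheta,Z)$.

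Outside an event of probability $O(n^{-2})$, the average of $\zeta$ has norm at most $n/\sqrt T$, and every $[u^\circ]_a$ is at distance at least $2\rho n^{-2}$ from $\rho\mathbb Z$. The first property gives $\|\hat u-u^*\|\le2n/\sqrt T$ on $\mathcal E$. The second, together with (16), gives $\psi'_{S',n,a}([u^*]_a)=\Delta X_{a,\ell_a}$. Thus on $\mathcal E$, apart from probability $O(n^{-2})$,

$$|\hat X_a-X_{a,\ell_a}|\le2Ln^{-3}\le n^{-2}\quad\text{for all }a. \tag{18}$$

Let $\mathcal A_a$ be the event that $(a,\ell_a)$ is light and $|\hat X_a-X_{a,\ell_a}|\le n^{-2}$. By Step 2, its conditional probability given $(X,Z)$ is

$$F(X,Z)=\sum_{\ell:\,(a,\ell)\text{ light}}\pi_Z\big\{\vartheta:\ \ell_a=\ell,\ |\hat X_a(\vartheta,Z)-X_{a,\ell}|\le n^{-2}\big\}.$$

Fix $Z$ and draw $X$ from its prior. The summands are then independent, and their means sum to at most $2n^{-2}$. They lie in the intervals $[0,\pi_Z(\ell_a=\ell)]$, whose squared lengths sum to at most $T^{-\eta}$. By Hoeffding's inequality, $F>3n^{-2}$ has probability at most $\exp(-2T^\eta/n^4)$.

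Define $\mathbb Q'$ by replacing $u_{S^c}$ with the constant $u^\circ_{S^c}$ in the means of $y''$ and $\tilde u$. Under $\mathbb Q'$, the array $X$ is independent of $Z$, so the preceding bound applies. On $\mathcal E$, the standardized mean differences have energy at most $b=cn^8$, because $J_T\le n^2$ and $T\Delta^2=n^8$. Lemma 2 with $s=b$ gives

$$\mathbb P(\mathcal E,\ F>3n^{-2})\le\exp\big(3b/2-2T^\eta/n^4\big)+e^{-b/2}=O(n^{-2}).$$

By the definition of $F$, we also have $\mathbb P(\mathcal A_a,\ F\le3n^{-2})\le3n^{-2}$. Hence $\mathbb P(\mathcal E\cap\mathcal A_a)=O(n^{-2})$. Together with (17) and (18), this proves (15).

Apply the Borel–Cantelli lemma for each component. Almost surely, for all large $n$,

$$J_{2^n}\ge\min\{n^2,\ (1-5\eta)\Gamma\log2^n\}.$$

Since $J_T$ is nondecreasing and $\eta$ is arbitrary, Fubini's theorem gives the first claim for almost every drawn instance. Fatou's lemma then gives $R\ge\Gamma$.

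5) *The estimation bound.* It remains to show that, for fixed costs, $R\ge R_0$ for almost every $d$ in the ball. Given the costs and the seed, the inputs are known functions of past outputs. The data before time $k$ are therefore equivalent to $(d+\tau^i+v^i)_{i<k}$. Their Fisher information in a unit direction $b\in\mathcal D$ is $I_b=k+O(1)$.

We use the van Trees inequality [21]. For a smooth compactly supported density $\pi$ with finite directional Fisher information $I_b(\pi)$, a $C^1$ scalar function $h(d)$, and any estimator $\hat h$, it states that

$$\int\mathbb E(\hat h-h)^2\,\pi\ \ge\ \frac{(\int\partial_bh\,\pi)^2}{I_b+I_b(\pi)}.$$

Fix $K>0$, and let $\check u^k$ be the projection of $u^k$ onto the ball of radius $K/\sqrt k$ around $u^*(\hat d^k)$. Then $k\,\mathbb E\|\check u^k-u^*\|^2$ is bounded uniformly in $k$ and $d$.

If this ball contains $u^*$, the projection does not increase the error. Otherwise the error is at most $2\|u^*(\hat d^k)-u^*\|$. Since $\mathbb E\|u^*(\hat d^k)-u^*\|^4\le c/k^2$, the rate (4) of $\check u$ satisfies $\check R\le R+c/K^2$.

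Apply the van Trees inequality to each $h=[u^*]_a$, with $b$ along $\int P\nabla h\,\pi$, and sum over $a$ and $k$. The reverse Fatou lemma gives

$$\int\check R\,\pi\ge\Big\|\int\Lambda P\,\pi\Big\|_F^2.$$

Shrinking $\pi$ to a Lebesgue point of $\check R$ shows that $\check R\ge R_0$ almost everywhere. Letting $K\to\infty$ along the integers finishes the proof. □

**Corollary 1 (The price of a disconnected control graph).** *Under the hypotheses of Theorem 2, with global output,*

$$\inf_{\text{controllers}}\ \sup_{\text{instances}}\,(R-R_0)\;=\;m\sum_S\frac1{\|G_S\|_\infty^2}. \tag{19}$$

*The equality remains true if every $\Phi_i$ is required to be strongly convex.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 near

$$\Phi_i(u,y)=\frac{\mu+L}{4N}\big(\|u\|^2+\|y-Gu\|^2\big).$$

For small $\delta$, every $\delta$-close instance has strongly convex costs and $\nabla^2_{ud}f=0$. Hence it has $R_0=0$. □

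The controller of Theorem 1 is also nearly optimal locally. Since $\max\{R_0,\Gamma\}\ge(R_0+\Gamma)/2$, its worst-case rate over a shrinking neighborhood of any instance is within a factor of two of the best possible, up to $\varepsilon$.

### 3.3 Local outputs

Define the *influence graph* on the agents as follows. It has an arc $i\to i'$ if the two are neighbors in $\mathcal G_u$, or if the transfer function from $u_i$ to the outputs measured by $i'$ is not identically zero. We call the latter *plant arcs*. The condition below parallels the one used for finite games in [12].

**Theorem 3 (Solvability with local outputs).** *Let Assumptions 1–2 hold, with any sensing pattern.*

*(a) If the influence graph is strongly connected, there is a controller such that, on every instance, $u^k\to u^*$ almost surely and $\mathbb EJ_T=O(\log T)$.*

*(b) Suppose that it remains strongly connected when plant arcs with zero steady-state gain are deleted. Then this controller can be designed from $G$, $\mu$, $L$ and the architecture alone, and it works for every stable plant with that $G$.*

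*(c) If the influence graph is not strongly connected, every controller has an instance on which $u^k$ does not converge to $u^*$ in probability and $\limsup_T\mathbb EJ_T/T>0$.*

With local outputs, a sender no longer knows what its receiver has decoded. We therefore need a code that tracks a changing number without feedback.

In this subsection, let $\lambda=1+\mu/L$, $t_j=\lceil t_0\lambda^j\rceil$ and $\sigma_j=\lambda^{-j/2}$. In epoch $j$ a sender holds a number $a_j\in[-j,j]$, which may depend arbitrarily on the past, and $a_0=0$. Its quantized value $q_j=\lfloor a_j/\sigma_j\rfloor$ lies in $Q_j=\{s\in\mathbb Z:|s|\le j/\sigma_j+1\}$. For an integer path $s$ with $s_0=0$, put $l_j(s)=1+|s_j-\sqrt\lambda\,s_{j-1}|$. Then

$$l_j(q)\le4+|a_j-a_{j-1}|/\sigma_j. \tag{20}$$

**Lemma 3 (Tracking without feedback).** *Suppose that in each epoch the receiver obtains numbers $(Y_{j,s})_{s\in Q_j}$ with*

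$$Y_{j,q_j}\ge14\,l_j(q)+\xi_{j,q_j}-\beta_j,\qquad Y_{j,s}\le\xi_{j,s}+\beta_j\quad(s\ne q_j). \tag{21}$$

*Here the $\beta_j\ge0$ are deterministic and summable. The $\xi_{j,s}$ are independent standard Gaussians, independent of $q_1,\dots,q_j$ and of earlier noise. Let $\hat s$ maximize $\sum_{i\le j}(Y_{i,s_i}-7l_i(s))$ over paths with $s_i\in Q_i$. Then $\|\sigma_j\hat s_j-a_j\|_2=O(\sigma_j)$.*

*Proof.* Suppose that $\hat s_j\ne q_j$, and let $r$ be the last index with $\hat s_r=q_r$. Put $\Theta=\sum_{r<i\le j}(l_i(\hat s)+l_i(q))$. Then $|\hat s_j-q_j|\le2^{j-r}\Theta\le e^{2\Theta}$.

Compare $\hat s$ with the path that follows $\hat s$ up to $r$ and $q$ afterwards. By (21),

$$\sum_{r<i\le j}(\xi_{i,\hat s_i}-\xi_{i,q_i})\ge7\Theta-2\sum_i\beta_i.$$

Consequently,

$$|\hat s_j-q_j|^2\le c\sum_{r<j}\ \sum_{s}\ \prod_{r<i\le j}\exp\big(\xi_{i,s_i}-\xi_{i,q_i}-3l_i(s)\big),$$

where the inner sum runs over all continuations from $s_r=q_r$.

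Condition on $q_r$ and fix a continuation. Each factor $\exp(\xi_{i,s_i}-\xi_{i,q_i})$ has conditional mean at most $e$, given $q_i$ and the past. For every value of $s_{i-1}$,

$$\sum_{s_i\in\mathbb Z}e^{1-3l_i(s)}\le\frac{2e^{-2}}{1-e^{-3}}<\frac12.$$

Hence $\mathbb E|\hat s_j-q_j|^2\le c\sum_{r<j}2^{r-j}\le c$. □

*Proof of Theorem 3.* 1) *Realizing (21) on a plant arc.* Choose a scalar input of the sender and a scalar output of the receiver with transfer function $g(z)\not\equiv0$, and let $\mathbf g$ be its response operator. We need unit-norm sequences $\phi_j,\chi_j$ of length $O(j^2)$ such that $\phi_j$ has peak at most $1/j$, $\chi_j$ sums to zero, and $\langle\chi_j,\mathbf g\phi_j\rangle\to g_0>0$.

For (a), apply Lemma 1 to $g$. Repeat the pulse and its response in $j^2$ windows, and normalize both. For (b), let $\phi_j$ equal $1/(\sqrt2j)$ for $j^2$ steps and $-1/(\sqrt2j)$ for the next $j^2$ steps, and let $\chi_j=\operatorname{sign}(g(1))\phi_j$. Then $g_0=|g(1)|$, whatever the stable dynamics.

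Give each $s\in Q_j$ its own time slot, preceded by $j^2$ steps without pulses. The sender adds $(15/g_0)\,l_j(q)\phi_j$ in slot $q_j$ and nothing in the other slots. The receiver obtains $Y_{j,s}$ by correlating its output in slot $s$ with $\chi_j$. Different transmissions use disjoint slots.

The nominal inputs defined below are constant within each epoch and of size $O(\sqrt j)$. By (20), all inputs through epoch $j$ are then deterministically $O(1/\sigma_j)$. The correlation removes constants. Earlier pulses, input changes and $\tau$ contribute $O(\varrho^{j^2}/\sigma_j)$ for some $\varrho<1$, which is summable.

For large $j$, the pulse itself contributes at least $14\,l_j(q)$. The deficits in the finitely many earlier epochs are bounded and can be absorbed in $\beta_j$. Thus (21) holds.

2) *The controller.* By strong connectivity, any agent can now *stream* a sequence $a_j\in[-j,j]$ to any other along a fixed path. Each relay clips its estimate to $[-j,j]$ and forwards it within the same epoch, and control links forward it exactly. By Lemma 3, every copy has $L^2$ error $O(\sigma_j)$.

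Agent 1 holds an iterate $\bar u_j$. Each entry of $y$ is assigned to one agent who measures it, and that agent holds the corresponding entry of an estimate $\hat d_j$. These variables start at zero. They and their copies are always clipped entrywise to $[-\sqrt j,\sqrt j]$. The first half of epoch $j$ proceeds as follows.

- The entries of $\bar u_j$ and $\hat d_j$ are streamed to every agent $i$, who obtains copies $\bar u_{(i),j}$ and $\hat d_{(i),j}$.
- Each agent $i$ streams $\nabla_uf_i(\bar u_{(i),j},\hat d_{(i),j})$, clipped entrywise to $[-j,j]$, to agent 1.
- Agent 1 forms $\bar u_{j+1}$ by subtracting $1/L$ times the sum of the received gradients from $\bar u_j$.

This takes $O(j^3\lambda^{j/2})$ steps, which fits in half an epoch when $t_0$ is large.

Throughout epoch $j$, the nominal input of agent $i$ is its block of $\bar u_{(i),j-1}$, with $\bar u_{(i),0}=0$. The second half of the epoch has no pulses. Agent $i$ computes its entries of $\hat d_{j+1}$ by averaging the corresponding entries of $y-G\bar u_{(i),j-1}$ over that half.

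3) *Error analysis.* The error of $\hat d_{j+1}$ has three sources. Differences between copies of $\bar u_{j-1}$ are $O(\sigma_j)$ in $L^2$, and so is the averaged noise. The averaged transient is $O(\sigma_j^{-1}/t_j)=O(\sigma_j)$.

For large $j$, the clipping boxes contain $d$ and $u^*$, so clipping does not increase the errors. The gradients are deterministically $O(\sqrt j)$, so eventually they are not clipped at their source. It follows that $\|\hat d_j-d\|_2=O(\sigma_j)$ and

$$\|\bar u_{j+1}-u^*\|_2\le(1-\mu/L)\|\bar u_j-u^*\|_2+O(\sigma_j).$$

Since $\sqrt\lambda\,(1-\mu/L)<1$, we get $\|\bar u_j-u^*\|_2=O(\sigma_j)$.

Every streamed sequence, at every relay, is therefore within $O(\sigma_j)$ of a constant in $L^2$. By (20), $\|l_j(q)\|_2=O(1)$. Each epoch thus adds $O(t_j\sigma_j^2)+O(1)=O(1)$ to the expected error, which gives $\mathbb EJ_T=O(\log T)$.

The squared nominal errors and the squared pulse peaks have summable expectations over the epochs. Hence $u^k\to u^*$ almost surely. This proves (a) and (b).

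4) *Necessity.* If the influence graph is not strongly connected, some nonempty proper set $\mathcal U$ of agents has no incoming arc. By induction on time, the inputs of $\mathcal U$ do not depend on the costs outside $\mathcal U$.

Take any instance, and add a linear term to one outside cost so that $u^*_{\mathcal U}$ moves by a unit vector. At every time, the probabilities of $\|u^k-u^*\|\ge1/2$ in the two instances sum to at least one. In one of the instances, these probabilities have upper time average at least $1/2$. There, convergence in probability fails and $\limsup_T\mathbb EJ_T/T\ge1/8$. □

When $\mathcal G_u$ is disconnected and Assumption 3 holds, Theorem 2 shows that the order $\log T$ in Theorem 3 cannot be improved.

## 4 Numerical Example

We evaluate the constants in closed form for three scalar agents; no simulation is involved. Let $A=\frac14(\mathbf 1\mathbf 1^T-I)$, $B=C=E=I$ and $D=0$. Then $G=H=\frac45I+\frac25\mathbf 1\mathbf 1^T$. The impulse response is nonnegative, so each peak gain is attained at $z=1$. A single agent has $\gamma_S^2=44/25$, and a pair has $\gamma_S^2=72/25$. With global output, Corollary 1 and (6) give the following values.

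| Control graph | Minimax value of $R-R_0$ |
|---|---|
| No links | $225/44\approx5.11$ |
| One link | $725/264\approx2.75$ |
| Two or three links | $0$ |

For $\Phi_i=\frac12(u_i^2+y_i^2)$, we have $\Lambda=-(I+G^2)^{-1}G$ and $R_0\approx0.64$. With no links, the best worst-case rate over shrinking neighborhoods of this instance lies between $5.11$ and $5.75$.

Suppose instead that agent $i$ measures only $y_i$, and let $d=\mathbf 1$. The optimizer is $-\frac25\mathbf 1$, whereas the communication-free controller of [6] has equilibrium $-\frac6{17}\mathbf 1$. Every entry of $G$ is nonzero, so the controller of Theorem 3(b) reaches the optimizer with the same measurements and no links. It does require all of $G$, while [6] uses only the diagonal.

## 5 Conclusions

For known stable linear plants with Gaussian measurement noise, and smooth private costs with a strongly convex sum, physical couplings can replace communication links. Exact regulation for all such costs is possible precisely when the two together form a strongly connected graph, and logarithmic cumulative error is then achievable. With global outputs, and disturbances that can imitate constant inputs, the minimax price of a disconnected control graph is given exactly by (19).

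The results are asymptotic, assume a constant disturbance, and use a common clock and initialization. The lower bounds rely on costs that may depend on the whole input vector, as in [1], so more structured costs could be cheaper. It remains open to close the factor of two near individual instances, to find the sharp constant for local outputs, and to treat drifting disturbances and nonlinear plants.

## References

1. A. Mehrnoosh and G. Bianchin, "Distributed feedback optimization of linear multi-agent systems," extended abstract; full version arXiv:2403.18386, 2024.
2. A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler, "Optimization algorithms as robust feedback controllers," Annual Reviews in Control, vol. 57, 100941, 2024.
3. W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," SIAM J. Optim., vol. 25, no. 2, 2015.
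4. G. Carnevale, N. Mimmo, and G. Notarstefano, "Nonconvex distributed feedback optimization for aggregative cooperative robotics," arXiv:2302.01892, 2023.
5. W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. Dörfler, "Online feedback optimization over networks: A distributed model-free approach," arXiv:2403.19834, 2024.
6. W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. Dörfler, "Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality," arXiv:2311.09408, 2023.
7. S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," IEEE Trans. Control Netw. Syst., vol. 6, no. 3, 2019.
8. H. S. Witsenhausen, "A counterexample in stochastic optimum control," SIAM J. Control, vol. 6, no. 1, 1968.
9. H. Kobayashi, H. Hanafusa, and T. Yoshikawa, "Controllability under decentralized information structure," IEEE Trans. Autom. Control, vol. 23, no. 2, 1978.
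10. G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.
11. J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," SIAM J. Control Optim., vol. 52, no. 5, 2014.
12. A. Menon and J. S. Baras, "A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization," IEEE Conf. Decision and Control, 2013.
13. S. T. Kiremitci, A. S. Donmez, and M. O. Sayin, "Achieving Pareto optimality in games via single-bit feedback," arXiv:2509.25921, 2025.
14. J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," J. Complexity, vol. 3, no. 3, 1987.
15. T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," Ann. Statist., vol. 7, no. 6, 1979.
16. S. Verdú, "On channel capacity per unit cost," IEEE Trans. Inf. Theory, vol. 36, no. 5, 1990.
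17. J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I: No bandwidth constraint," IEEE Trans. Inf. Theory, vol. 12, no. 2, 1966.
18. K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.
19. P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," J. Comput. Syst. Sci., vol. 57, no. 1, 1998.
20. A. Sahai, "Anytime coding on the infinite bandwidth AWGN channel: A sequential semi-orthogonal code," Conf. Information Sciences and Systems, 2005.
21. R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," Bernoulli, vol. 1, 1995.
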